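\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mdframed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Lift}{\operatorname{Lift}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\rt}{\mathrm{root}}

\title{\textbf{Derivative-free Riemannian optimization with a near-optimal number of retractions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derivative-free methods on a manifold pay for both function evaluations and retractions. On a $d$-dimensional submanifold of a Euclidean space, the extrinsic finite-difference method of Taminiau, Massart and Grapiglia finds an $\epsilon$-critical point with $O(d\epsilon^{-2})$ function evaluations and $O(\epsilon^{-2})$ retractions. We keep the first bound and lower the second to
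\[
O\Big(\min_{1\le q\le p} d^{(q-1)/2}\,\epsilon^{-1-1/q}\Big)
\]
when the manifold has bounded derivatives up to order $p+1$. The objective only needs a bounded, Lipschitz continuous gradient, and the method is not given the values of these bounds. On a compact submanifold, every $p$ is allowed with no additional hypothesis. For a fixed compact submanifold, a variant needs only $O(\epsilon^{-\alpha})$ retractions, for any prescribed $\alpha>0$. Finally, we prove that the displayed bound is minimax optimal up to logarithmic factors, jointly in $d$ and $\epsilon$. This holds for $d$ between $\log_2^3(1/\epsilon)$ and any power of $1/\epsilon$, among all randomized methods that use polynomially many function evaluations.
\end{abstract}

\section{Introduction}

We study the search for approximate critical points of a function $f$ on a $d$-dimensional Riemannian submanifold $\M$ of a Euclidean space, when only values of $f$ can be computed. Riemannian methods move along $\M$ by means of a retraction \cite{AMS,Boumal}. On matrix manifolds a retraction typically involves a factorization, so retractions are counted as a separate cost from function evaluations.

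Existing derivative-free Riemannian optimization (DFRO) methods are based on direct search \cite{KRZ}, Gaussian smoothing \cite{LBM} or finite differences. Our starting point is the work of Taminiau, Massart and Grapiglia \cite{TMG}, whose two finite-difference methods need no smoothness constants. Their intrinsic method, Int-RFD, reaches a point with $\|\grad f(x)\|\le\epsilon$, called $\epsilon$-critical, within $O(d\epsilon^{-2})$ function evaluations and retractions. Their extrinsic method, Ext-RFD, also evaluates $f$ outside $\M$ and needs only $O(\epsilon^{-2})$ retractions. We know of no better bound in this setting. Retraction-free methods such as \cite{AP} use explicit equations for $\M$, which are not assumed to be available here.

The number of function evaluations cannot be improved in general. Xia and Yuan \cite{XY} showed that $\Omega(d\epsilon^{-2})$ values are needed already on $\R^d$, once $d$ exceeds a constant multiple of $\epsilon^{-2}\log(1/\epsilon)$. This leaves the number of retractions. A method that retracts after each gradient step does so about $\epsilon^{-2}$ times, because the gradient of $f$ is merely Lipschitz continuous. The manifold, however, is usually much smoother than the objective, and its shape can be predicted over many steps.

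We make three contributions. Let
\begin{equation}\label{eq:rate}
N_p(d,\epsilon)=\min_{1\le q\le p} d^{(q-1)/2}\epsilon^{-1-1/q}
=\min\big\{\epsilon^{-2},\ \sqrt d\,\epsilon^{-3/2},\ d\,\epsilon^{-4/3},\ \dots\big\}.
\end{equation}
First, we give an adaptive method that uses the same information as Ext-RFD and needs $O(d\epsilon^{-2})$ function evaluations and $O(N_p(d,\epsilon))$ retractions (Corollary~\ref{cor:main}). For $p\ge2$, this improves the order of the bound in \cite{TMG} whenever $d\ll1/\epsilon$. The geometric assumption that we add holds for every $p$ if the initial sublevel set is compact. Second, on a fixed compact manifold we bring the exponent of $1/\epsilon$ arbitrarily close to zero, at the price of a constant that grows rapidly with $d$ (Theorem~\ref{thm:compact}). Third, we prove a lower bound that matches \eqref{eq:rate} up to logarithmic factors (Theorem~\ref{thm:lower}).

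Several ingredients have precedents. Reusing a derivative over many iterations is the lazy update of \cite{DCJ}, combined with finite differences in \cite{DG1,DG2}. Updates at more than one frequency appear in \cite{Kab,ZSS}. These works model the objective and need it to have higher derivatives, whereas we model only the manifold. Local polynomial models of a manifold were used for optimization from point samples in \cite{SAS}. Our lower bound uses hidden directions and a bounding map as in \cite{CDHS}, a hierarchy that reuses coordinates as in \cite{Wu,ZLS}, and a moving well and a reduction to linear measurements as in \cite{XY}. Those papers count queries to the objective. Here such queries are almost free, so the difficulty must be placed in the manifold.

Section~\ref{sec:prelim} contains the assumptions and two geometric lemmas. Section~\ref{sec:method} presents and analyzes the method, Section~\ref{sec:compact} treats the variant for compact manifolds, and Section~\ref{sec:lower} proves the lower bound.

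\paragraph{Notation:} The ambient space is $\E$, of dimension $n$. Vectors carry the Euclidean norm and multilinear maps the operator norm. The Riemannian gradient $\grad f(x)$ is the orthogonal projection of $\nabla f(x)$ onto the tangent space $T_x\M$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $p$, and in Section~\ref{sec:lower} also on the exponent $A$ fixed there.

\section{Preliminary material}\label{sec:prelim}

We first explain how retractions give local information about $\M$. We then state the assumptions and bound the error in this information.

\subsection{Basic tools and definitions}\label{sec:tools}

Let $\M\subset\E$ be a smooth embedded submanifold with a smooth, globally defined retraction $R$. As for Ext-RFD, a method may evaluate $f$ anywhere in $\E$. At the initial point $x_0$, and at every point returned by a retraction, it has an orthonormal basis of the tangent space and may retract any tangent vector. Arithmetic is exact.

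Fix an integer $q\ge1$ and a point $\bar x\in\M$, called the \emph{anchor}. Let $e_1,\dots,e_d$ be an orthonormal basis of $T_{\bar x}\M$, and let $\pi$ be the orthogonal projection onto this space. The \emph{coordinate} of a point $y$ is $u(y)=\pi(y-\bar x)$. For $y\in\M$, let $J(y):T_{\bar x}\M\to T_y\M$ be the inverse of $\pi|_{T_y\M}$, with $J(y)=0$ if there is no inverse. To approach a prescribed coordinate $u$, we start at $y$ and apply $q$ times the Newton-type update
\begin{equation}\label{eq:lift}
y\leftarrow R_y\big(J(y)(u-u(y))\big).
\end{equation}
The result is denoted by $\Lift(y,u)$.

Near $\bar x$, the manifold is the graph of a map over $T_{\bar x}\M$. We estimate the derivatives of this map as follows. Put $A_0(y)=y-\bar x-u(y)$ and $A_1(y)=J(y)-\mathrm{Id}$. For $2\le i\le q$ and $h>0$, let $A_i(y)$ be the symmetrization of the $i$-linear map defined by
\begin{equation}\label{eq:jets}
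(e_{l_1},\dots,e_{l_{i-1}},\cdot)\mapsto
\frac1{h^{i-1}}\sum_{I\subset\{1,\dots,i-1\}}(-1)^{i-1-|I|}
A_1\Big(\Lift\Big(y,\,u(y)+h\sum_{j\in I}e_{l_j}\Big)\Big).
\end{equation}
Computing $A_i(y)$ takes at most $q(2d)^{i-1}$ retractions and no function evaluation.

\subsection{Problem assumptions and auxiliary results}

The problem is
\begin{equation}\label{eq:P}\tag{P}
\min_{x\in\M}f(x),\qquad f:\E\to\R.
\end{equation}
Ext-RFD is analyzed in \cite{TMG} under the following assumptions.
\begin{itemize}
\item[\textbf{A1.}] $|f(R_x(\eta))-f(x)-\langle\grad f(x),\eta\rangle|\le\frac{L_\M}2\|\eta\|^2$ for all $x\in\M$ and $\eta\in T_x\M$.
\item[\textbf{A2.}] $f\ge f_{\rm low}$ on $\M$. We write $\Delta=f(x_0)-f_{\rm low}$.
\item[\textbf{A3.}] $\nabla f$ is $L_\E$-Lipschitz continuous on $\E$.
\end{itemize}
We quantify the smoothness of $\M$ on the sublevel set $\mathcal L=\{x\in\M:f(x)\le f(x_0)\}$, for an integer $p\ge1$.
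\begin{itemize}
\item[\textbf{A4.}] There are $\kappa\ge1$ and $G\ge0$ such that every $x\in\mathcal L$ satisfies $\|\nabla f(x)\|\le G$ and the following two conditions.
\begin{itemize}
\item[(i)] There is a smooth map $F:\{u\in T_x\M:\|u\|<1/\kappa\}\to(T_x\M)^\perp$ with $F(0)=0$, $DF(0)=0$ and $\|D^jF\|\le\kappa^{j-1}$ for $2\le j\le p+1$. The points $\Gamma(u)=x+u+F(u)$ lie in $\M$, and they include all $y\in\M$ with $\|y-x\|<1/\kappa$.
\item[(ii)] For all such $y$, we have $\|R_y(\eta)-y-\eta\|\le\kappa\|\eta\|^2$ whenever $\|\eta\|\le1/\kappa$.
\end{itemize}
\end{itemize}
We set $\Lambda=L_\E+\kappa(1+G)$. Then $\kappa\le\Lambda$, and $\|\nabla f\|\le\Lambda/\kappa$ within distance $1/\kappa$ of $\mathcal L$.

\begin{remark}\label{rem:compact}
If $\mathcal L$ is compact, in particular if $\M$ is, then A4 holds for every $p$. Indeed, a smooth embedded submanifold is locally a graph over each of its tangent spaces. The radius of the graph, the bounds on its derivatives and the Taylor remainder in (ii) are all uniform on compact sets (see \cite{BAC} for (ii)), so it suffices to take $\kappa$ large. Note that A4 involves no higher derivative of $f$.
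\end{remark}

From now on $q\le p$, the anchor $\bar x$ lies in $\mathcal L$, and $F,\Gamma$ are the maps given by A4 at $\bar x$. Since $\|DF\|\le1$, we have
\begin{equation}\label{eq:chart}
\|v\|\le\|D\Gamma(w)v\|\le\sqrt2\|v\|,\qquad u(\Gamma(w))=w,\qquad J(\Gamma(w))=D\Gamma(w).
\end{equation}
The first lemma shows that $q$ retractions reach a prescribed coordinate to order $q+1$.

\begin{lemma}\label{lem:lift}
Suppose that A4 holds, $\|u\|\le1/(8\kappa)$ and $e:=\|w-u\|\le1/(8\kappa)$. Then $\Lift(\Gamma(w),u)=\Gamma(u')$ with $\|u'-u\|\le(2\kappa e)^qe$.
\end{lemma}

\begin{proof}
Let $y=\Gamma(w)$ and $\eta=J(y)(u-w)$, so that $\|\eta\|\le\sqrt2e$. By A4(ii),
\[
\|R_y(\eta)-\bar x\|\le\sqrt2\|w\|+\sqrt2e+2\kappa e^2<1/\kappa .
\]
Hence $R_y(\eta)=\Gamma(w^+)$ for some $w^+$. Since $\pi(y+\eta-\bar x)=u$, we get $\|w^+-u\|\le2\kappa e^2\le e$. The argument can therefore be repeated, and each update at least squares the quantity $2\kappa e$. The claim follows from $2^q\ge q+1$.
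\end{proof}

The second lemma bounds the error of the estimates \eqref{eq:jets}.

\begin{lemma}\label{lem:jets}
Suppose that A4 holds, $y=\Gamma(w)$, and that $\|w\|$ and $qh$ are at most $1/(16\kappa)$. Then $A_0(y)=F(w)$, $A_1(y)=DF(w)$, and
\[
\|A_i(y)-D^iF(w)\|\le C\kappa^id^{(i-1)/2}h,\qquad 2\le i\le q.
\]
\end{lemma}

\begin{proof}
The two identities follow from \eqref{eq:chart}. By Lemma~\ref{lem:lift} and $\|D^2F\|\le\kappa$, each value of $A_1$ in \eqref{eq:jets} is within $C(\kappa h)^{q+1}$ of $DF(w+h\sum_{j\in I}e_{l_j})$. Substituting these exact values changes \eqref{eq:jets} by at most $C(\kappa h)^{q+1}h^{1-i}\le C\kappa^ih$. The resulting expression is the average of
\[
D^iF\Big(w+h\sum_jt_je_{l_j}\Big)[e_{l_1},\dots,e_{l_{i-1}},\cdot]
\]
over $t\in[0,1]^{i-1}$. It is within $q\kappa^ih$ of $D^iF(w)[e_{l_1},\dots,e_{l_{i-1}},\cdot]$. Passing from basis vectors to arbitrary unit vectors costs a factor $\sqrt d$ in each of the first $i-1$ arguments, and symmetrization does not increase the error.
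\end{proof}

\section{A finite-difference DFRO method with lazy retractions}\label{sec:method}

Our method takes finite-difference steps on a polynomial model of $\M$. It returns to $\M$ only after covering a distance $r$, which can be much larger than one step. The $i$th derivative of the model costs about $d^{i-1}$ retractions, so we recompute it once every $d^{i-1}$ iterations.

Let $\epsilon\in(0,1]$. Call an order $q\in\{1,\dots,p\}$ \emph{admissible} if $d^{q(q-1)/2}\epsilon\le1$. For such an order, $\rho=d^{-(q-1)/2}\epsilon^{1/q}$ satisfies
\begin{equation}\label{eq:rho}
\prod_{i=1}^q(d^{i-1}\rho)=\epsilon,\qquad \epsilon\le\rho\le d^{q-1}\rho\le1 .
\end{equation}
The ratio of the $q$th term in \eqref{eq:rate} to the preceding one is $d^{1/2}\epsilon^{1/(q(q-1))}$. Hence the largest admissible order gives $1/(\epsilon\rho)=N_p(d,\epsilon)$.

Given a polynomial $P$ on $T_{\bar x}\M$ and a parameter $\tau\ge1$, put $\tilde\Gamma(u)=\bar x+u+P(u)$, $\psi=f\circ\tilde\Gamma$ and $r=\rho/\tau$. We apply the extrinsic scheme of \cite{TMG} on the model:
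\begin{equation}\label{eq:g}
g(u)=\sum_{l=1}^d\frac{f\big(\tilde\Gamma(u)+h'D\tilde\Gamma(u)e_l\big)-\psi(u)}{h'}\,e_l,
\qquad h'=\frac{\epsilon}{\tau\sqrt d}.
\end{equation}

\begin{mdframed}
\textbf{Procedure Descent} (starts from a coordinate $u$, with $s=r$, and returns the final $u$).

\smallskip\noindent
\textbf{(a)} Compute $g=g(u)$. If $\|g\|<5\epsilon/8$, stop.

\noindent
\textbf{(b)} If $\psi(u)-\psi(u-sg/\|g\|)<\epsilon s/4$, go to (c). Otherwise accept the step $u\leftarrow u-sg/\|g\|$. Stop if the accepted lengths add up to $r$, and go to (a) if not.

\noindent
\textbf{(c)} If $s\le\epsilon/\tau$, stop. Otherwise halve $s$ and go to (b).
\end{mdframed}

A run of Descent is \emph{complete} if it stops in (b). The length still to be covered is always a multiple of $s$, so a run stays within distance $r$ of its starting point. Also $s\ge\epsilon/(2\tau)$ throughout. A run therefore accepts at most $2\rho/\epsilon$ steps, and uses at most $Cd\rho/\epsilon$ function evaluations and no retraction.

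\begin{mdframed}
\textbf{Algorithm 1: Lazy Riemannian finite-difference method (Lazy-RFD).}

\smallskip\noindent
\textbf{Step 0.} Choose $x_0\in\M$, $\tau_0\ge1$, $\epsilon\in(0,1]$ and an admissible order $q$. Set $k=t=0$.

\noindent
\textbf{Step 1.1.} Let $\tau=\tau_k$, $r=\rho/\tau$ and $h=r^q$. If $t=0$, take $\bar x=x_k$ as the anchor. For $i=0$, and for each $i\in\{1,\dots,q\}$ such that $d^{i-1}$ divides $t$, set $w_i=u(x_k)$ and $A_i=A_i(x_k)$. Keep the other pairs $(w_i,A_i)$.

\noindent
\textbf{Step 1.2.} Let $P$ be the polynomial of degree at most $q$ with $D^iP(w_i)=A_i$ for $0\le i\le q$.

\noindent
\textbf{Step 1.3.} Run Descent from $w_0$. With its output $u$, compute $y_k=\Lift(x_k,u)$.

\noindent
\textbf{Step 1.4.} If $f(x_k)-f(y_k)\ge\epsilon r/8$, set $x_{k+1}=y_k$, $\tau_{k+1}=\tau_k$ and $t\leftarrow(t+1)\bmod d^{q-1}$. Otherwise set $x_{k+1}=x_k$, $\tau_{k+1}=2\tau_k$ and $t\leftarrow0$. Increase $k$ by one and go to Step 1.1.
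\end{mdframed}

Step 1.2 is Abel--Goncharov interpolation \cite{Davis}. Its conditions determine the homogeneous parts of $P$ one at a time, from degree $q$ downwards. The parameter $\tau_k$ is an estimate of $\Lambda$, doubled after a failure as in \cite{TMG}.

We call iteration $k$ \emph{successful} if the test in Step 1.4 holds, and \emph{unsuccessful} otherwise. The values $f(x_k)$ never increase, so all anchors lie in $\mathcal L$. Let
\[
T(\epsilon)=\inf\{k:\|\grad f(y_k)\|\le\epsilon\},
\]
and let $\FE(\epsilon)$ and $\RE(\epsilon)$ count the function evaluations and retractions in iterations $0,\dots,T(\epsilon)$. We first bound these numbers under the condition that $\tau_k$ stays bounded.

\begin{theorem}\label{thm:count}
Suppose that A2 holds and that $\tau_k\le\tau_{\max}$ for all $k\le T(\epsilon)$. Let $W=\tau_{\max}\Delta+\epsilon\log_2(2\tau_{\max}/\tau_0)$. Then
\[
\FE(\epsilon)\le CWd\epsilon^{-2},\qquad \RE(\epsilon)\le CWd^{(q-1)/2}\epsilon^{-1-1/q}.
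\]
\end{theorem}

\begin{proof}
A successful iteration lowers $f$ by at least $\epsilon\rho/(8\tau_{\max})$, and an unsuccessful one doubles $\tau_k$. With $U=\log_2(2\tau_{\max}/\tau_0)$, it follows that
\[
T(\epsilon)+1\le\frac{8\tau_{\max}\Delta}{\epsilon\rho}+U .
\]
Each iteration uses at most $Cd\rho/\epsilon$ function evaluations and $\rho\le1$, which gives the first bound.

For the second, split the iterations into at most $U$ consecutive groups on which $\tau_k$ is constant. In a group of $b$ iterations, each $A_i$ with $i\ge2$ is computed at most $1+b/d^{i-1}$ times. Including Step 1.3, the group uses at most $C(b+d^{q-1})$ retractions. Since $d^{q-1}\le1/\rho$, we obtain $\RE(\epsilon)\le C(T(\epsilon)+1+U/\rho)\le CW/(\epsilon\rho)$.
\end{proof}

To bound $\tau_k$, we need the accuracy of the model. Within an iteration, write $r_0=r$ and $r_i=d^{i-1}r$ for $1\le i\le q$. By \eqref{eq:rho}, $r_1\cdots r_q=\epsilon/\tau^q$ and $r_q\le1/\tau$.

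\begin{lemma}\label{lem:model}
Suppose that A4 holds. There is $c>0$ such that, at every iteration with $\kappa r_q\le c$, we have $x_k=\Gamma(w_0)$, $\|w_0\|\le2r_q$, and
\[
\|D^i(F-P)(u)\|\le C\kappa^q\,r_ir_{i+1}\cdots r_q
\qquad\text{for } \|u-w_0\|\le2r \text{ and } 0\le i\le q .
\]
\end{lemma}

\begin{proof}
The $t$ iterations since the anchor was chosen were all successful and used the same $r$. In each of them, Descent moved the coordinate by at most $r$, and by Lemma~\ref{lem:lift} the lift added an error of at most $r$. By induction, for small $c$, these iterates lie on the graph of $F$ and consecutive coordinates differ by at most $2r$. Hence $\|w_0\|\le2r_q$. Moreover $w_i$ was set fewer than $d^{i-1}$ iterations ago for $i\ge1$, so $\|w_i-w_0\|\le2r_i$.

Let $M_i$ be the maximum of $\|D^i(F-P)\|$ on the ball with center $w_0$ and radius $2r_i$, and put $M_{q+1}=\kappa^q$. These balls are nested, and the $i$th contains $w_i$. Since $h=r^q$ and $r\le1\le\kappa$, Lemma~\ref{lem:jets} gives
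\[
\|D^i(F-P)(w_i)\|\le C\kappa^id^{(i-1)/2}r^q\le C\kappa^qr_i\cdots r_q
\]
for $i\ge2$. For $i\le1$ the left-hand side is zero. The mean value inequality now yields
\[
M_i\le C\kappa^qr_i\cdots r_q+4r_iM_{i+1},\qquad 0\le i\le q,
\]
and the claim follows by downward induction on $i$.
\end{proof}

The next lemma shows that, for large $\tau$, Descent either makes progress or locates a critical point. We allow starting points other than $w_0$ for use in Section~\ref{sec:compact}.

\begin{lemma}\label{lem:descent}
Suppose that A3 and A4 hold. There is $C_*$, depending only on $p$, with the following property at every iteration with $\tau\ge C_*\Lambda$. Run Descent from any $u_0$ with $\|u_0-w_0\|\le r$, let $u$ be the output, and let $y=\Lift(x_k,u)$. Then
\begin{equation}\label{eq:return}
\|y-\tilde\Gamma(u)\|\le C\kappa\epsilon r/\tau,\qquad |f(y)-\psi(u)|\le\epsilon r/8 .
\end{equation}
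If the run is complete, then $\psi(u)\le\psi(u_0)-\epsilon r/4$. Otherwise $y$ is $\epsilon$-critical.
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $C_*$, which is chosen large at the end. We have $\kappa r_q\le\kappa/\tau\le1/C_*$. By Lemma~\ref{lem:model}, on the ball with center $w_0$ and radius $2r$,
\begin{equation}\label{eq:err}
\|F-P\|\le C\kappa\epsilon r/\tau,\qquad \|DF-DP\|\le C\kappa\epsilon/\tau .
\end{equation}
This ball contains the whole run. Since $r^q\le\epsilon/\tau^q$, Lemma~\ref{lem:lift} gives $y=\Gamma(u')$ with $\|u'-u\|\le C\kappa\epsilon r/\tau$. This proves the first inequality in \eqref{eq:return}. The second follows from $\|\nabla f\|\le\Lambda/\kappa$.

Let $\varphi=f\circ\Gamma$. On the ball of radius $1/(2\kappa)$ about $0$, the gradient $\nabla\varphi=D\Gamma^\top\nabla f(\Gamma)$ is Lipschitz continuous with constant $2L_\E+\Lambda\le3\Lambda$. Where \eqref{eq:err} holds, A3 and \eqref{eq:g} give
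\[
\|\nabla\psi-\nabla\varphi\|\le C\Big(L_\E r+\frac\Lambda\kappa\Big)\frac{\kappa\epsilon}\tau\le\frac{C\Lambda\epsilon}\tau,
\qquad
\|g-\nabla\psi\|\le\frac{\sqrt d\,L_\E h'}2\|D\tilde\Gamma\|^2\le\frac{C\Lambda\epsilon}\tau .
\]
For large $C_*$, both errors are at most $\epsilon/16$.

Consider a trial step with $s\le\epsilon/\tau$. Along it, $\nabla\psi$ stays within $3\epsilon/16+3\Lambda s\le3\epsilon/8$ of the computed vector $g$. Since $\|g\|\ge5\epsilon/8$, the step lowers $\psi$ by at least $\epsilon s/4$ and is accepted. So the run cannot stop in (c). If it stops in (b), summing the accepted decreases gives the claim. If it stops in (a), then $\|\nabla\varphi(u)\|\le3\epsilon/4$, and by \eqref{eq:chart},
\[
\|\grad f(y)\|\le\|\nabla\varphi(u')\|\le\tfrac34\epsilon+3\Lambda\|u'-u\|\le\epsilon .\qedhere
\]
\end{proof}

We can now state the complexity of Algorithm 1.

\begin{corollary}\label{cor:main}
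Under A2, A3 and A4, the bounds of Theorem~\ref{thm:count} hold with $\tau_{\max}=\max\{\tau_0,2C_*\Lambda\}$. In particular, with the largest admissible order, Algorithm 1 finds an $\epsilon$-critical point of \eqref{eq:P} with
\[
\FE(\epsilon)\le CW\,d\epsilon^{-2},\qquad \RE(\epsilon)\le CW\,N_p(d,\epsilon).
\]
\end{corollary}

\begin{proof}
Let $k<T(\epsilon)$ and $\tau_k\ge C_*\Lambda$. The point $y_k$ is not $\epsilon$-critical, so the run in Step 1.3 is complete. As $\psi(w_0)=f(x_k)$, Lemma~\ref{lem:descent} gives $f(x_k)-f(y_k)\ge\epsilon r/8$. Thus, before iteration $T(\epsilon)$, the parameter is doubled only when it is below $C_*\Lambda$.
\end{proof}

As in \cite{TMG}, these bounds count the work until an $\epsilon$-critical point is first generated. If $\tau_0\ge C_*\Lambda$ is known to hold, the method can stop at its first unsuccessful iteration and return $y_k$, within the same bounds.

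The constant $\Lambda$ may exceed $\bar L=\max\{\tau_0,L_\M,L_\E\}$, which governs the bounds for Ext-RFD. The next result shows that this does not affect the leading term of the evaluation count.

\begin{proposition}\label{prop:constant}
Fix a problem that satisfies A1--A4, and an order $2\le q\le p$. Then, as $\epsilon\to0$,
\[
\FE(\epsilon)\le Cd\bar L\Delta\epsilon^{-2}+O(\epsilon^{-1}).
\]
\end{proposition}

\begin{proof}
The radii of the successful iterations add up to at most $8\Delta/\epsilon$. There are $O(1)$ other iterations, each with $O(\epsilon^{-1})$ evaluations. It is therefore enough to show that $s\ge\epsilon/(32\bar L)$ in every run of Descent. This is clear if $\tau\le16\bar L$, so let $\tau>16\bar L$.

As $\epsilon\to0$ we have $r_q\to0$, so Lemma~\ref{lem:model} applies. Uniformly over all runs, it gives $\tilde\Gamma=\bar x+o(1)$, $D\tilde\Gamma=\mathrm{Id}+o(1)$ and $D^2\tilde\Gamma=D^2F(0)+o(1)$. In particular, $\|g-\nabla\psi\|\le\epsilon/8$ and $g=\grad f(\bar x)+o(1)$.

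For a unit tangent vector $v$, write $R_{\bar x}(\theta v)=\bar x+\theta v+\theta^2a/2+o(\theta^2)$. Then $\|a\|\le2\kappa$, and the normal component of $a$ is $D^2F(0)[v,v]$. Comparing A1 with A3 as $\theta\to0$ gives $|\langle\nabla f(\bar x),a\rangle|\le2\bar L$. Hence
\[
|\langle\nabla f(\bar x),D^2F(0)[v,v]\rangle|\le2\bar L+2\kappa\|g\|+o(1).
\]
For $v=g/\|g\|$ and small $\epsilon$, A3 and a Taylor expansion of $\tilde\Gamma$ now yield
\[
\psi(u)-\psi(u-sv)\ge s(\|g\|-\epsilon/8)-s^2(2\bar L+\kappa\|g\|)\ge s(3\epsilon/8-2\bar Ls),
\]
where we used $\kappa s\le1/5$ and $\|g\|\ge5\epsilon/8$. So every step with $s\le\epsilon/(16\bar L)$ is accepted. The initial length $r\ge\rho/\tau_{\max}$ satisfies $r/\epsilon\to\infty$, and the claim follows.
\end{proof}

\section{A variant with stored models on compact manifolds}\label{sec:compact}

Algorithm 1 discards its models as it moves on. On a compact manifold, a long trajectory must come back near places that it has visited, and the old models can be used again.

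\begin{theorem}\label{thm:compact}
Let $\M$ be compact, suppose that A3 holds, and fix $q\ge1$. There is a method that needs no problem constants and, as $\epsilon\to0$, generates an $\epsilon$-critical point within $O(d\epsilon^{-2})$ function evaluations and $O(\epsilon^{-d/q})$ retractions. The implied constants depend on the problem and on $q$.
\end{theorem}

\begin{proof}
Take $p=q$, and choose $\kappa$ and $G$ so that the conditions of A4 hold at every point of $\M$. The order $q$ is admissible for small $\epsilon$. Suppose first that a sufficiently large multiple $\tau$ of $\Lambda$ is given, and let $r=\rho/\tau$.

We keep a list of anchors, each with the model built by Steps 1.1--1.2 for $t=0$. Start with the anchor $x_0$ and the coordinate $0$. Run Descent on the model of the current anchor $\bar x$, and let $u$ be the output and $z=\tilde\Gamma(u)$. There are three cases.
\begin{itemize}
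\item The run is not complete. Return $\Lift(\bar x,u)$, which is $\epsilon$-critical by Lemma~\ref{lem:descent}.
\item The run is complete and some stored anchor $\bar x'$ is within distance $r$ of $z$. Continue with its model, from the coordinate $u'$ of $z$ relative to $\bar x'$. This uses no retraction.
\item The run is complete and there is no such anchor. Store $\Lift(\bar x,u)$ as a new anchor, and continue with its model from the coordinate $0$.
\end{itemize}
Let $e=C\kappa\epsilon r/\tau$ bound the position errors in \eqref{eq:return} and \eqref{eq:err}. In the second case, $\Gamma(u)$ is within $e$ of $z$. It therefore lies on the graph over $\bar x'$, at a coordinate within $e$ of $u'$. So the new starting point is within $4e$ of $z$, and $f$ changes by at most $4e\Lambda/\kappa\le\epsilon r/8$. The same bound holds in the third case, by \eqref{eq:return}.

Each complete run, together with the change of model, thus lowers $f$ by at least $\epsilon r/8$. All starting points are within $e$ of $\M$, so their values are at least $f_{\rm low}-\epsilon r/8$. Hence there are at most $8\Delta/(\epsilon r)+2$ runs, which use at most $Cd(\tau\Delta\epsilon^{-2}+\epsilon^{-1})$ evaluations.

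Distinct anchors are at distance at least $r-e\ge r/2$. A compact $d$-dimensional submanifold contains $O(r^{-d})=O(\tau^d\epsilon^{-d/q})$ such points, and each costs at most $Cd^{q-1}$ retractions.

If $\Lambda$ is unknown, try $\tau=1,2,4,\dots$, and abandon an attempt once it has used $\tau^2d\epsilon^{-2}$ evaluations or $\tau^{d+1}\epsilon^{-d/q}$ retractions. By the bounds above, an attempt succeeds for some $\tau$ that does not depend on $\epsilon$.
\end{proof}

Taking $q\ge d/\alpha$ gives $O(\epsilon^{-\alpha})$ retractions. The constant includes a packing number of $\M$, so this variant is mainly of interest for small $d$. Table~\ref{tab} collects the bounds.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
& Int-RFD \cite{TMG} & Ext-RFD \cite{TMG} & Lazy-RFD & Stored models\\ \hline
$\FE(\epsilon)$ & $O(d\epsilon^{-2})$ & $O(d\epsilon^{-2})$ & $O(d\epsilon^{-2})$ & $O(d\epsilon^{-2})$\\ \hline
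$\RE(\epsilon)$ & $O(d\epsilon^{-2})$ & $O(\epsilon^{-2})$ & $O(N_p(d,\epsilon))$ & $O(\epsilon^{-\alpha})$\\ \hline
\end{tabular}
\caption{Cost of reaching an $\epsilon$-critical point. Lazy-RFD assumes A4. The last column concerns a fixed problem on a compact manifold and any fixed $\alpha>0$.}
\label{tab}
\end{table}

\section{A lower bound on the number of retractions}\label{sec:lower}

Let $\mathcal P_{p,d}$ be the class of problems on hypersurfaces of $\R^{d+1}$ that satisfy A1--A4 with $L_\M=L_\E=\kappa=G=1$ and $\Delta\le1$. A method accesses a problem only as described in Section~\ref{sec:tools}. It may be randomized, and it may return a point that it has never queried.

\begin{theorem}\label{thm:lower}
Fix $p\ge1$ and $A\ge1$. Let $\epsilon$ be sufficiently small, put $\ell=\log_2(1/\epsilon)$, and let $\ell^3\le d\le\epsilon^{-A}$. Suppose that a method uses at most $\epsilon^{-A}$ function evaluations and at most $Q$ retractions, and that on every problem in $\mathcal P_{p,d}$ it returns an $\epsilon$-critical point with probability at least $1/2$. Then
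\[
Q\ge N_p(d,\epsilon)/\ell^{p+30}.
\]
\end{theorem}

For $d\ge1/\epsilon$ we have $N_p(d,\epsilon)=\epsilon^{-2}$. So no method can lower the exponent of Ext-RFD with a bound independent of $d$, whatever the value of $p$. The hard manifolds below are noncompact and depend on $\epsilon$, so there is no conflict with Theorem~\ref{thm:compact}.

The proof hides a vector at each node of a binary tree, and a critical point can only be found after all of them. The objective discloses the vector of an internal node once those of its children are found. The vectors of the leaves must be read from the manifold, and one retraction gives only $d+1$ linear measurements of them. Throughout, $\ell$ is large in terms of $p$ and $A$.

\subsection{A function on a binary tree}

Let $K$ be the largest power of two not exceeding $d/(5\ell)$, so that $K\ge d/(10\ell)\ge\ell^2/10$. Put $\delta=8\ell^{13}\epsilon<1$. In this section, $r\in[\delta,1]$ and $r_1,\dots,r_p$ are defined by
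\[
r_j=\min\{1,K^{j-1}r\},\qquad r_1\cdots r_p=\delta .
\]
Let $S=2^m$ satisfy $1\le\delta rS<2$. Then $\ell/2\le m\le2\ell$. If $q$ is the number of indices $j\le p$ with $K^{j-1}r\le1$, then $r=K^{-(q-1)/2}\delta^{1/q}$. Hence
\begin{equation}\label{eq:S}
S\ge K^{(q-1)/2}\delta^{-1-1/q}\ge cN_p(d,\epsilon)/\ell^{p+26}.
\end{equation}

Take a perfect binary tree with leaves $t=0,\dots,S-1$, numbered from left to right. A node $w$ at height $j$ has a scale $\lambda_w=2^j$ and a unit vector $a_w\in\R^K$. The variable $y$ consists of $2m+1$ blocks in $\R^K$. One block belongs to the root. At each lower height, one block is shared by all left children and one by all right children. We write $y_w$ for the block of $w$, and set $Y=\{y:\|y_w\|\le\lambda_w\text{ for all }w\}$.

Let $\sigma(z)=\sigma_0(\|z\|^2)z$, where $\sigma_0:\R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,2]$ and to $0$ on $[4,\infty)$. Then $\|\sigma\|\le2$, and each derivative of $\sigma$ is bounded independently of $K$. Put
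\[
\xi_w(y)=\langle a_w,\sigma(y_w/\lambda_w)\rangle,
\]
and say that $y$ \emph{hits} $w$ if $\xi_w(y)>1/4$.

List the nodes in post-order (left subtree, right subtree, node). Starting at $0$, assign to them consecutive intervals of lengths $10m\lambda_w$, with midpoints $c_w$. Fix a smooth convex function $\chi$ that equals $\max\{\cdot,0\}$ outside $(-1,1)$. Define the \emph{selector} of $w$ by
\[
[U,V]_w=U+\chi(B_w-U)-\chi(B_w-V),\qquad B_w=c_w+400m^2\lambda_w(\xi_w-3/8).
\]
For a leaf $t$, and for a node $w$ with left child $w'$ and right child $w''$, set
\[
\Pi_t=c_t,\qquad \Pi_w=\big[\Pi_{w'},\,[\Pi_{w''},\,c_w+\lambda_w\xi_w]_{w''}\big]_{w'} .
\]
Finally, let $\Pi=\Pi_{\rt}$.

\begin{lemma}\label{lem:tree}
The function $\Pi$ has the following properties.
\begin{itemize}
\item[(a)] $0\le\Pi\le20m^2S$, $\Pi(0)=c_0$, $\|\nabla\Pi\|\le Cm^2$ and $\|\nabla^2\Pi\|\le Cm^5$.
\item[(b)] The value $\Pi(y)$ is unchanged if $a_t$ is replaced by $0$ for any set of leaves that $y$ does not hit. It is also unchanged if $a_w$ is replaced by $0$ for an internal node $w$, provided that $y$ misses $w$ and misses at least one child of $w$.
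\item[(c)] If $y\in Y$ and $\xi_{\rt}(y)\le1/2$, there is a node $w$ with $\xi_w(y)\le1/2$ and $\nabla_{y_w}\Pi(y)=\mu a_w$, $\mu\ge0$, such that either $\mu\ge1/(2m+1)$, or $w$ is a leaf and $|\Pi(y)-c_w|\le2m$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $0\le\chi'\le1$, we have $U\le[U,V]_w\le V$ when $U\le V$. The terminal values $c_t$ and $c_w+\lambda_w\xi_w$ lie in the intervals of their nodes, at distance at least $3$ from the endpoints. By induction, every selector in the formula has $V-U\ge2$.

In the selector of $w$, the numbers $U$, $V$ and $c_w$ lie in the interval filled by the subtree of the parent of $w$. Its length is at most $20m(m+1)\lambda_w\le40m^2\lambda_w$. Therefore
\begin{equation}\label{eq:switch}
\xi_w\le\tfrac14\ \Rightarrow\ B_w\le U-1\ \Rightarrow\ [U,V]_w=U,
\qquad \xi_w\ge\tfrac12\ \Rightarrow\ B_w\ge V+1 .
\end{equation}
These facts remain true if some vectors $a_w$ are zero. They give (b) and the first two claims of (a).

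The gradient of a selector is the convex combination of $\nabla U$, $\nabla B_w$ and $\nabla V$ with weights
\[
1-\chi'(B_w-U),\qquad \chi'(B_w-U)-\chi'(B_w-V),\qquad \chi'(B_w-V).
\]
So all gradients are bounded by $Cm^2$. The Hessian is the same combination of Hessians, plus a term of norm at most $Cm^4$. Selectors are nested to depth at most $2m$, which completes (a).

For (c), we record three facts about a selector. Since $V-U\ge2$, at most one of $U$ and $V$ has positive weight. If one does, the selector differs from it by at most $1$. If $U$ or $B_w$ has positive weight, then $\xi_w<1/2$ by \eqref{eq:switch}.

Starting from $\Pi$, follow the argument of positive weight for as long as there is one. This writes $\nabla\Pi$ as a convex combination of at most $2m$ gradients $\nabla B_w$ and at most one gradient of a terminal value. The selectors on this path belong to distinct blocks. The terminal value of a non-root node $w$ is reached only through the first argument of the selector of $w$, so in that case $\xi_w<1/2$. On $Y$, the gradients of $B_w$ and $c_w+\lambda_w\xi_w$ are $400m^2a_w$ and $a_w$, placed in the block $y_w$.

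If the path ends at the constant $c_t$ of a leaf, then $w=t$ satisfies the second alternative. Otherwise some term has weight at least $1/(2m+1)$, and its node satisfies the first.
\end{proof}

\subsection{The hard problems}

By random selection and Hoeffding's inequality, there is a set $\mathcal C\subset\{\pm K^{-1/2}\}^K$ of size at least $e^{cK}$ whose distinct elements have inner products at most $1/128$. If $\|z\|\le2$ and $b\ge1$ elements $a\in\mathcal C$ satisfy $\langle a,z\rangle>1/4$, then summing them gives $b/4<2(b+b^2/128)^{1/2}$. Thus
\begin{equation}\label{eq:list}
\#\{a\in\mathcal C:\langle a,z\rangle>1/4\}<128\qquad\text{whenever }\|z\|\le2 .
\end{equation}
Independently for each node $w$, draw a uniformly random diagonal sign matrix, let $\mathcal C_w$ be the image of $\mathcal C$ under it, and draw $a_w$ uniformly from $\mathcal C_w$. For each leaf put $z_t=a_t+g_t/(10\sqrt K)$, with independent standard Gaussian vectors $g_t$.

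Write $t=\sum_{j=1}^pt_jK^{j-1}$, with $0\le t_j<K$ for $j<p$, and index the standard basis of $\R^K$ from $0$. Define $p$-linear forms on $\R^K$ by
\[
Z_i[v_1,\dots,v_{p-1},z]=\sum_{t:\,t_p=i}\langle z_t,z\rangle\prod_{j<p}\langle v_j,e_{t_j}\rangle .
\]
With probability $1-o(1)$,
\begin{equation}\label{eq:good}
\|z_t-a_t\|\le1/5\quad\text{for all }t,\qquad \|Z_i\|\le C\quad\text{for all }i .
\end{equation}
Indeed, the first condition fails with probability at most $Se^{-K/2}$. For the second, the entries of the $z_t$ are independent and subgaussian with variance proxy at most $2/K$. At fixed unit vectors, $|Z_i|$ therefore exceeds $\theta$ with probability at most $2e^{-K\theta^2/4}$. The norm of $Z_i$ is at most twice its maximum over a product of $1/(2p)$-nets, which has at most $(5p)^{pK}$ elements. Since there are at most $S\le e^K$ forms, a union bound with a large constant $\theta$ proves \eqref{eq:good}.

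We now add a variable $v=(v_1,\dots,v_p)\in(\R^K)^{p-1}\times\R$. Let $\mathcal V=\{v:\|v_j\|\le r_j\text{ for }j<p\}$. The \emph{address} of leaf $t$ is
\[
b_t=(r_1e_{t_1},\dots,r_{p-1}e_{t_{p-1}},r_pt_p)\in\mathcal V .
\]
Let $2^i$ be the largest power of two dividing $t+1$. In the post-order, a node of height $i$ occurs at or after $t$ and before $t+1$, so $c_{t+1}-c_t\ge10m2^i$. The $j$th digits of $t$ and $t+1$ differ only if $K^{j-1}\le2^i$, so $\|b_{t+1}-b_t\|\le2p\,2^ir$. Since $m$ is large, interpolating between consecutive addresses gives a smooth deterministic curve $\gamma:\R\to\mathcal V$ with
\[
\gamma=b_t\ \text{ on }[c_t-2m,c_t+2m],\qquad \|\gamma'\|\le r/2,\qquad \|\gamma''\|\le r .
\]

The pair $(y,v)$ has at most $d$ coordinates. We pad it with unused coordinates to obtain $u\in\R^d$. Let $X$ be the closed convex set defined by $y\in rY$ and $v\in\mathcal V$. Let $y'$ and $y''$ be the two leaf blocks, and fix a smooth function $\zeta$ supported in $(-1/2,1/2)$ with $\zeta(0)=1$. Define
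\begin{align*}
H(u)&=-r_p^{p+1}\sum_i\zeta\Big(\frac{v_p}{r_p}-i\Big)\,
Z_i\Big[\sigma\Big(\frac{v_1}{r_p}\Big),\dots,\sigma\Big(\frac{v_{p-1}}{r_p}\Big),\sigma\Big(\frac{y'}{r_p}\Big)+\sigma\Big(\frac{y''}{r_p}\Big)\Big],\\
\phi(u)&=\ell^2\delta\Big(-r\,\Pi(y/r)+\sqrt{r^2+\|v-\gamma(\Pi(y/r))\|^2}\Big),\\
\omega(u)&=\sqrt{1+\operatorname{dist}(u,X)^2}.
\end{align*}
The hard problem is
\[
\M=\{(u,H(u)/\ell):u\in\R^d\},\qquad f(u,s)=\ell^{-13}\big(\phi(u)+\ell^{12}\omega(u)+\ell s\big).
\]
The retraction adds the first $d$ components of the tangent vector to $u$, and returns the point of $\M$ above the result. Tangent bases are obtained by Gram--Schmidt from the coordinate tangent vectors. The initial point has $y=0$ and $v=b_0$, where $H=0$. We say that a point $(u,s)$ hits $w$ if $y/r$ does.

\begin{lemma}\label{lem:hard}
If \eqref{eq:good} holds, this problem belongs to $\mathcal P_{p,d}$, and every $\epsilon$-critical point hits the root.
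\end{lemma}

\begin{proof}
\textbf{Membership.} At most one term of $H$ is nonzero at any point, and $r_p\le1$. Hence $\|D^jH\|\le Cr_p^{p+1-j}\le C$ for $0\le j\le p+1$. Lemma~\ref{lem:tree}(a) and $\delta\le r$ give
\begin{equation}\label{eq:phi}
\|\nabla\phi\|\le C\ell^4\delta,\qquad \|\nabla^2\phi\|\le C\ell^7 .
\end{equation}
If $\bar u$ is the projection of $u$ onto $X$, then $\nabla\omega(u)=(u-\bar u)/\omega(u)$. This map is $1$-Lipschitz and has norm at most $1$. These bounds give A1, A3 and $\|\nabla f\|\le1$.

At the initial point, both $\omega$ and the square root in $\phi$ are minimal. Therefore $\Delta\le\ell^{-13}(20\ell^2m^2\delta rS+C)\le1$.

The manifold is the zero set of $s-H(u)/\ell$. The derivative of this function along the upward unit normal at any fixed point of $\M$ is at least $1/2$ on all of $\R^{d+1}$. Its gradient has norm at most $2$, and its derivatives of orders $2,\dots,p+1$ are bounded by $C/\ell$. So $\M$ is a global graph over each tangent space, and implicit differentiation bounds the derivatives of orders $2,\dots,p+1$ of that graph by $C/\ell\le1$. Taylor's formula for $H/\ell$ gives A4(ii).

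\medskip\noindent
\textbf{Reduction to $X$.} Near $X$, the map $\sigma$ acts as the identity in the formula for $H$. Multilinearity and $r_1\cdots r_p=\delta$ then give, for $u\in X$ and every leaf $t$,
\begin{equation}\label{eq:force}
\|\nabla H(u)\|\le C\delta,\qquad \|\nabla_{y_t}H(u)+\delta z_t\|\le C\delta\|v-b_t\|/r .
\end{equation}
Let $\Phi=\phi+H$, and suppose that the point of $\M$ above $u$ is $\epsilon$-critical. The vector $\nu=\ell^{12}\nabla\omega(u)$ lies in the normal cone of $X$ at $\bar u$, and
\[
\|\nabla\Phi(u)+\nu\|\le2\ell^{13}\epsilon=\delta/4 .
\]
Put $\varrho=\|u-\bar u\|$. The bound $\|\nabla\Phi\|\le C\ell^4$ forces $\varrho\le1$. Then \eqref{eq:phi} and \eqref{eq:force} give $\ell^{12}\varrho/2\le\|\nu\|\le C\ell^4\delta+C\ell^7\varrho$, so $\varrho\le C\ell^{-8}\delta$. Consequently
\begin{equation}\label{eq:kkt}
\|\nabla\Phi(\bar u)+\nu\|\le\delta/2 .
\end{equation}
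Since $\varrho/r\le C\ell^{-8}$ and $\xi_{\rt}$ is $C$-Lipschitz, it suffices to prove that $\xi_{\rt}(y/r)>1/2$ at $\bar u$.

\medskip\noindent
\textbf{The root is hit.} From now on $y$ and $v$ are the components of $\bar u$. Suppose that $\xi_{\rt}(y/r)\le1/2$, and take $w$ and $\mu$ from Lemma~\ref{lem:tree}(c). Since $\|\gamma'\|\le r/2$, we have $\nabla_{y_w}\phi=-\mu'a_w$ with $\mu'\ge\ell^2\delta\mu/2$.

The block $\nu_w$ of $\nu$ is either zero, or a positive multiple of $y_w$ with $\|y_w\|=r\lambda_w$. As $\xi_w\le1/2$, in both cases $\langle a_w,\nu_w\rangle\le\|\nu_w\|/2$. Hence
\begin{equation}\label{eq:cone}
\|\nu_w-\beta a_w\|\ge\tfrac45\beta\qquad\text{for all }\beta\ge0 .
\end{equation}
If $\mu\ge1/(2m+1)$, the block $y_w$ of the vector in \eqref{eq:kkt} has norm at least $c\ell\delta-C\delta$, a contradiction.

Otherwise $w$ is a leaf $t$ and $\gamma(\Pi(y/r))=b_t$. Put $e=v-b_t$. Since $b_t\in\mathcal V$, the $v$-component of $\nu$ has a nonnegative inner product with $e$. Testing \eqref{eq:kkt} in the direction $e$ gives
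\[
\ell^2\delta\,\|e\|/\sqrt{r^2+\|e\|^2}\le C\delta,
\]
so $\|e\|\le Cr/\ell^2$. By \eqref{eq:good}, \eqref{eq:force} and \eqref{eq:cone}, the block $y_t$ of the vector in \eqref{eq:kkt} then has norm at least
\[
\tfrac45(\mu'+\delta)-\tfrac15\delta-C\delta/\ell^2>\delta/2,
\]
which is again a contradiction.
\end{proof}

\subsection{Counting the information}

The last lemma limits what linear measurements can reveal about the leaf vectors.

\begin{lemma}\label{lem:info}
Let $a$ be uniform on a finite set $\mathcal A\subset\R^{SK}$ of vectors of norm at most $\sqrt S$. Let $z=a+\varsigma g$, where $g$ is an independent standard Gaussian vector. A deterministic procedure that makes $M\le SK$ adaptive linear measurements of $z$ guesses $a$ with probability at most $(1+\sqrt S/\varsigma)^M/|\mathcal A|$.
\end{lemma}

\begin{proof}
By Gram--Schmidt, we may assume that the measurement vectors $\theta_1,\dots,\theta_M$ are orthonormal. Let $p_\varsigma$ be the density of $N(0,\varsigma^2)$. Given $a$, the outcomes $o\in\R^M$ have density $\prod_ip_\varsigma(o_i-\langle\theta_i,a\rangle)$, where $\theta_i$ depends on $o_1,\dots,o_{i-1}$. Each factor is at most $\bar p(o_i)=\max_{|b|\le\sqrt S}p_\varsigma(o_i-b)$, and $\int\bar p\le1+\sqrt S/\varsigma$. The sets of outcomes that lead to different guesses are disjoint. So the conditional probabilities of success, summed over $a\in\mathcal A$, are at most $(\int\bar p)^M$.
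\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $Q<N_p(d,\epsilon)/\ell^{p+30}$. By \eqref{eq:S}, $Q+1\le S/\ell^3$. Count the output as a last function query, so that there are at most $n_f=\lfloor\epsilon^{-A}\rfloor+1$ such queries. Every run considered below is cut off at these budgets. Run the method on the random problem above. By Lemma~\ref{lem:hard}, some query hits the root with probability at least $1/2-o(1)$.

\medskip\noindent
\textbf{All leaves must be hit.} Fix an internal node $w$. Consider a second run with the same random seed, in which $a_w$ is replaced by $0$ in $f$. The manifold does not involve $a_w$, so this run does not depend on which element of $\mathcal C_w$ was drawn. By \eqref{eq:list}, the probability that one of its queries hits $w$ is at most $128n_f/|\mathcal C|$.

Suppose that none does, and that the true run never hits one of the children of $w$. By Lemma~\ref{lem:tree}(b) and induction on the queries, the two runs coincide. So the true run does not hit $w$ either. Since $128n_fS/|\mathcal C|=o(1)$, with probability $1-o(1)$ every internal node that is hit has both of its children hit. Therefore
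\begin{equation}\label{eq:all}
\mathbb P(\text{every leaf is hit})\ge1/2-o(1).
\end{equation}

\noindent
\textbf{Hitting all leaves is unlikely.} Condition on the seed, on all the sets $\mathcal C_w$, and on the vectors of the internal nodes. An \emph{advice string} assigns to each leaf $t$ a query index $n_t\le n_f$ and a number $i_t\le128$. There are at most $(128n_f)^S$ such strings.

For a fixed string, simulate the method as follows. Answer retractions and tangent spaces correctly. Since $H$ and $\nabla H$ are linear in $z=(z_t)_t$, this takes at most
\[
M=(d+1)(Q+1)\le20KS/\ell^2
\]
linear measurements of $z$. At function query number $n_t$, guess that $a_t$ is the $i_t$th element of $\mathcal C_t$, in a fixed order, for which this query would hit $t$. Guess arbitrarily if there is no such element. Answer each function query from the formula for $f$, using the guesses made up to and including that query, and $0$ for the other leaves. This takes no measurement of $z$.

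Suppose that the true run hits every leaf. By \eqref{eq:list}, some advice string records the first hit of each leaf and the correct element. By Lemma~\ref{lem:tree}(b), the simulation with this string reproduces the true run and guesses every $a_t$ correctly. Lemma~\ref{lem:info} and a union bound over the strings give
\[
\mathbb P(\text{every leaf is hit})\le\Big(\frac{128n_f}{|\mathcal C|}\Big)^S\big(1+10\sqrt{SK}\big)^M
\le\exp\big(S(C\ell-cK+CK/\ell)\big).
\]
The right-hand side is $o(1)$ because $K\ge\ell^2/10$. This contradicts \eqref{eq:all}.
\end{proof}

\section{Conclusions}

In extrinsic DFRO, the number of retractions is governed by the smoothness of the manifold, even when the objective has only a Lipschitz continuous gradient. Lazy-RFD keeps the $O(d\epsilon^{-2})$ function evaluations of Ext-RFD \cite{TMG} and reduces its $O(\epsilon^{-2})$ retractions to $O(N_p(d,\epsilon))$. The same bound applies to the number of tangent bases. It is optimal up to logarithmic factors in the range of Theorem~\ref{thm:lower}. On a fixed compact manifold, storing the models makes the exponent of $1/\epsilon$ arbitrarily small.

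These results count oracle calls in exact arithmetic, and we report no numerical experiments. A model of order $q$ has $O(nd^q)$ coefficients, and high-order differences are sensitive to rounding. For $q=2$, evaluating the model and its Jacobian takes $O(nd^2)$ operations, the same order as one Gram--Schmidt computation of a tangent basis. Whether the method also saves running time will depend on the cost of the retraction.

\end{document}
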